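# VCG Under False-name Attacks in Large Combinatorial Markets: an Aggregate Substitutes Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

VCG is immune to false-name attacks when all bidders regard the goods as substitutes, and one bidder with complementarities can destroy this immunity. We show that in large Bayesian markets, what matters is substitution in *aggregate* demand.

We consider a fixed set of heterogeneous goods, packages of bounded size, positive reserve prices, and a Poisson number of bidders with mean $n$. Values have bounded densities, and single-item bidders have full support. For our main result, supply grows linearly in $n$, mean demand is differentiable at a clearing price above the reserves, and each type and bid lists alternative packages of a common size. Let $H$ be the inverse of the negated demand Jacobian. If every way of splitting a desired package into pieces $x_1,\dots,x_h$ satisfies $\sum_{i<j}x_i^\top Hx_j>0$, then for all large $n$ truthful bidding is an *exact* Bayesian Nash equilibrium, against any number of false names. If the sum is negative for some split of a traded package, it is not.

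We also show that for arbitrary valuations over bounded packages and arbitrary supply, a fee of order $1/n$ per winning bid makes truthful bidding an exact equilibrium. The total expected welfare loss is bounded independently of $n$, and the order of the fee is optimal.

## 1 Introduction

A participant in an online auction can often register several times. This undermines the VCG mechanism, whose incentive guarantee covers one bid per participant. Consider one copy each of goods $a$ and $b$, and a bidder who values the pair at $0.9$. She may bid truthfully, or bid $0.6$ for $a$ and $0.6$ for $b$ under two names. In each row of Figure 1 she gets the pair either way, but her payment differs.

| The only rival wants | Payment under truth | Payment under attack |
|---|---|---|
| both $a$ and $b$, for $0.7$ | $0.7$ | $0.1+0.1$ |
| either $a$ or $b$, for $0.3$ | $0.3$ | $0.3+0.3$ |
| only $a$, for $0.3$ | $0.3$ | $0.3+0$ |

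*Figure 1: One attack against three rivals.*

The first row reflects a general obstacle. No combinatorial auction is both efficient and false-name-proof in dominant strategies [19]. Under mild conditions, the worst-case welfare ratio of a false-name-proof auction of $m$ items is at most $2/(m+1)$ [8]. VCG is safe under substitutes conditions on the realized bids [2, 10, 19], and Sher [16] studies optimal attacks when these fail. Other work obtains welfare guarantees for nearly submodular bidders under complete information [1], or for bidders who follow a worst-case decision rule [6].

Gafni, Lavi and Tennenholtz [5] observed that an uncertain bidder must weigh outcomes like the first row against outcomes like the second. They asked when truthful bidding is a Bayesian Nash equilibrium (BNE) of VCG, in which case the equilibrium is fully efficient. For two identical items they studied how likely single-item demand must be, which they called the *granularity threshold*. They proposed locating the exact border between possibility and impossibility as a long-term goal. Bayesian false-name-proofness has since been studied for a single good as well [14].

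We locate this border for large markets with heterogeneous goods, up to a knife-edge case. Large markets are known to give approximate incentives [3], also in the presence of false names [12], and to align VCG payments with competitive prices under substitutes [7]. Approximation does not settle our question. Splitting a package changes its expected price by a term of order $1/n$, and we need the sign of that term. We must also exclude attacks that have an effect only with exponentially small probability.

### 1.1 Overview of Main Results

All results use the model of Section 2: finitely many goods, bounded packages, positive reserves, a Poisson population, bounded densities, and single-item bidders with full support.

- **A characterization (Theorem 4.1).** Suppose that supply is proportional to $n$, the clearing price is regular, and each type and bid asks for a fixed number of items, with arbitrary preferences over which items. This includes single-minded and unit-demand bidders. Unless it is zero, the sign of an explicit function of the demand Jacobian decides whether truthful bidding is an exact BNE for large $n$.

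- **A repair for arbitrary valuations (Theorem 3.1).** For every supply vector, a fee of order $1/n$ per winning bid makes truthful bidding an exact BNE and loses $O(1)$ welfare in total. Making identities costly is a known idea [12, 18]. Our contribution is that so small a fee deters every attack by every type. By Theorem 4.1, a fee of smaller order can fail.

- **Granularity thresholds (Section 5).** Truthful bidding is a BNE in these large markets when aggregate demand has strictly positive cross-price effects, even if many bidders view the goods as perfect complements. In contrast, when all bidders are single-minded over sets of distinct goods, any positive density of package bidders at the market price destroys the equilibrium. As the third row of Figure 1 suggests, small bidders deter attacks only if they substitute.

Three ideas drive the proofs. First, the market stays thick even after conditioning on the possibly very rare event that two false names both matter. Second, an integration by parts shows that indivisibilities contribute nothing to the expected price of a split at order $1/n$. Third, an isoperimetric inequality shows that an attack which rarely assembles a package too often leaves the attacker with an unwanted bundle.

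## 2 Model and Preliminaries

There are $K$ goods with supply $s\in\mathbb N^K$, where $\mathbb N$ includes $0$. The seller values each unit of good $k$ at a reserve $r_k\in(0,1)$, and $\underline r=\min_k r_k$. The *size* of a bundle is $|x|=\sum_kx_k$. The *packages* are $\mathcal P=\{x\in\mathbb N^K:1\le|x|\le L\}$. We write $e_k$ for one unit of good $k$ and $\|\cdot\|$ for the maximum norm.

A *bid* $b$ consists of a menu $A_b\subseteq\mathcal P$ and a real value $b(x)$ for each $x\in A_b$. Its *options* are $A_b\cup\{0\}$, with $b(0)=0$. A *type* is a bid with values in $[0,1]$. A bidder values a bundle at the best of her options contained in it, and has quasi-linear utility.

An allocation of $t\in\mathbb N^K$ to a collection $\beta$ of bids gives each bid one option $x_b$ and leaves $y=t-\sum_bx_b\ge0$ to the seller. Its welfare is $\sum_bb(x_b)+r\cdot y$, and $W_\beta(t)$ denotes the maximum. VCG chooses an optimal allocation of $s$ and charges bid $b$
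$$W_{\beta-b}(s)-\big(W_\beta(s)-b(x_b)\big).$$
Ties are broken lexicographically, using fixed orders on bids and options.

For $0\le c<1-\max_kr_k$, the mechanism $\mathrm{VCG}_c$ subtracts $c$ from every package value, runs VCG, and charges each winning bid an extra $c$. It is individually rational and truthful for single bids, and it pays no subsidies. Ordinary VCG is the case $c=0$.

### 2.1 A Bayesian Analysis

The number of bidders is Poisson with mean $n$, and types are drawn independently from a distribution $\mu$. Each bidder therefore sees her *adversaries* as a Poisson process $\omega$ of intensity $n\mu$ [11]. An uncertain population is natural here, since otherwise false names could be detected by counting bids.

A type $v$ is a *single-item bidder for $k$* if $e_k\in A_v$ and $v(x)<r\cdot x$ for every other $x\in A_v$. An optimal allocation gives such a bidder $e_k$ or nothing. We always assume:

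- **(A1)** Given the menu, the vector of values has a bounded density.
- **(A2)** For some $f>0$, every $k$, and every interval $I\subseteq[r_k,1]$, the single-item bidders for $k$ with $v(e_k)\in I$ have probability at least $f|I|$.

An *attack* is any finite collection $B=(b_j)$ of bids, which we also call identities. The attacker receives everything they win and makes all their payments. Her *gain* $G$ is her utility from $B$ minus her utility from the truthful bid, against the same truthful adversaries.

**Definition 2.1.** Truthful bidding is a BNE if $\mathbb E\,G\le0$ for every attack and every type whose menu has positive probability.

An attack is *generic* if different choices of options $(x_j)$ give different values of $\sum_j(b_j(x_j)-r\cdot x_j)$, with bids taken net of the fee. Put $N_0=|\mathcal P|\,\lceil(2L+1)/\underline r\rceil$.

**Lemma 2.2.** *Truthful bidding is a BNE if $\tilde G=\max\{G,-2L\}$ has nonpositive expectation for every such type and every generic attack with at most $N_0$ identities. This remains true if the permitted menus are restricted. For a generic attack, almost surely, $\omega+B'$ has a unique optimal allocation of $t$ for every $B'\subseteq B$ and every $t\in\mathbb N^K$.*

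Appendix A contains the proof.

### 2.2 A Criterion for Resilience in Large Markets

At prices $p$, a bid has surplus $u_b(p)=\max_x(b(x)-p\cdot x)$, where $x$ ranges over its options. It *demands* the maximizers. Let $\bar d(p)$ be the mean demand under $\mu$. In Sections 4 and 5 we add:

- **(A3)** The supply is $s=\lfloor n\sigma\rfloor$ for a fixed $\sigma\in(0,\infty)^K$. There is a price $p^*$ with $r_k<p_k^*<1$ for all $k$ and $\bar d(p^*)=\sigma$, and $\bar d$ is differentiable at $p^*$.

Write $-J$ for the Jacobian of $\bar d$ at $p^*$. The function $-\bar d$ is the gradient of the mean surplus, which by (A2) is strongly convex near $p^*$. Hence $J$ is symmetric and positive definite. Put $H=J^{-1}$.

**Definition 2.3.** A *split* of a package $x$ is a list of $h\ge2$ packages with sum $x$. Its *index* is
$$\Gamma(x_1,\dots,x_h)=\sum_{i<j}x_i^\top Hx_j .$$
A package is *traded* if it is demanded at $p^*$ with positive probability.

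Informally, taking a unit of good $k$ off the market raises the price of good $l$ by $H_{kl}/n$. A single bid pays for this interaction once. Two identities pay for it twice, which helps the attacker when it is negative.

## 3 A Fee of Order $1/n$ Suffices for Arbitrary Valuations

**Theorem 3.1.** *There is a constant $C_0=C_0(K,L,\underline r)$ with the following property. Assume (A1) and (A2), let the supply be arbitrary, and let*
$$\frac{C_0}{nf}\le c<1-\max_kr_k .$$
*Then truthful bidding is a BNE of $\mathrm{VCG}_c$, and its expected welfare is within $c\min\{n,|s|\}$ of the expected optimum. For the smallest such fee, the loss is at most $C_0/f$.*

The lemmas below hold for every permitted fee, including $c=0$, and we reuse them in Section 4.

From now on all submitted bids are written net of the fee. Adversary values are then almost surely below $\bar v=1-c$, and their law $\mu_c$ satisfies (A2) on $[r_k,\bar v]$. We write $W=W_\omega$. Taking away the package that contains a given unit shows that $0\le W(t+e_k)-W(t)\le1$. We repeatedly use the Mecke formula [9, Theorem 4.1]: for nonnegative measurable $\psi$,
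$$\mathbb E\sum_{v\in\omega}\psi(\omega,v)=n\,\mathbb E\int\psi(\omega+v,v)\,\mu_c(dv).$$

### 3.1 The gain from an attack

Fix an attacker with menu $A$ and an attack with at most $N_0$ identities. Identity $j$ receives $x_j$ and makes the VCG payment $\mathrm{pay}_j$, excluding the fee. Let $X=\sum_jx_j$, and let $w$ be the number of winning identities. We name two events:

- **waste:** $X\notin A\cup\{0\}$;
- **split:** $X\in A$ and $w\ge2$.

Let $m_j=W_{\omega+B}(s)-W_{\omega+B-b_j}(s)$, and let $m_{(2)}$ be the second largest $m_j$ (zero if there are fewer than two identities). On the event $\mathcal M=\{m_{(2)}>0\}$ we have $w\ge2$. Finally, put
$$D=W(s)-W(s-X)-\sum_j\mathrm{pay}_j,$$
$$\Delta(x_1,x_2,\dots)=W(s)-W(s-X)-\sum_j\big[W(s-X+x_j)-W(s-X)\big].$$

**Lemma 3.2.** *We have $D\le N_0m_{(2)}$, $D\le\Delta$, and*
$$G\le D-c(w-1)^+-\underline r\,\mathbf 1_{\rm waste}.\tag{1}$$

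*Proof.* Since $\mathrm{pay}_j=b_j(x_j)-m_j$, we have $D=\sum_jm_j-(W_{\omega+B}(s)-W(s))$. The subtracted term is at least $\max_jm_j$, which gives the first bound.

When $j$ is removed, the other identities can keep their packages while the adversaries share $s-X+x_j$. Thus $\mathrm{pay}_j\ge W(s-X+x_j)-W(s-X)$, which gives the second bound.

Inequality (1) is immediate if $w=0$. Otherwise put $P(Y)=W(s)-W(s-Y)$, and note that $P(X)\ge P(Y)+r\cdot(X-Y)$ for $Y\le X$. Let $Y$ be the attacker's best option contained in $X$, with true value $v(Y)$. Truthful bidding gives her at least $v(Y)-c-P(Y)$. The attack gives her $v(Y)-cw-P(X)+D$. Subtracting proves (1), because $Y\ne X$ in case of waste. ∎

### 3.2 Approximately clearing prices

A price $p\ge r$ *supports* an allocation if every bid gets an option it demands and the seller keeps only goods with $p_k=r_k$. Any other allocation, of any supply, differs from a supported one by *deviations*:

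- A bid receives a different option. The deviation's *vector* is the change in its bundle, and its *cost* is the surplus lost at $p$.
- The seller keeps one more unit of $k$ (vector $e_k$, cost $p_k-r_k$) or one fewer (vector $-e_k$, cost $0$). For each good we use only one of these two kinds.

Costs are nonnegative, and every subset of the deviations again defines an allocation. An allocation of $t$ has welfare
$$\sum_bu_b(p)+p\cdot t-(\text{total cost of its deviations}).\tag{2}$$
In particular, a supported allocation is optimal for its own total. The next lemma is a standard proximity property of integer programs (compare [4]).

**Lemma 3.3.** *For each $a$ there is an integer $R(a)$, depending only on $K,L,a$, such that the following holds. If a supported allocation has total $t^\circ$ and $\|t-t^\circ\|\le a$, then some optimal allocation of $t$ has at most $R(a)$ deviations from it.*

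Put $\rho=N_0L$, $\rho'=\rho+KL+1$ and $C_1=\rho'+KL+L$. Define $p=p(\omega)$ as the unique minimizer over $\prod_k[r_k,\bar v]$ of
$$\Lambda_\omega(p)=p\cdot(s-\rho'\mathbf 1)+\sum_{v\in\omega}u_v(p)+\tfrac12\,p\cdot p .$$

**Lemma 3.4.** *The price $p(\omega)$ supports an allocation to $\omega$ whose total $t^*$ satisfies $s_k-C_1\le t_k^*\le(s_k-\rho)^+$ for all $k$. The same holds for the minimizer of $\Lambda_\omega+\theta u_{v'}$, for any $\theta\in[0,1]$ and any bid $v'$ with values below $\bar v$.*

Both lemmas are proved in Appendix B.

Let $R=\max\{C_1,R(C_1+\rho)\}$. Among the single-item bidders for $k$ with value in $(r_k,p_k)$, call the $R$ highest the *runners-up* for $k$ (all of them, if there are fewer). Let $\ell_k$ be the $R$-th highest such value, or $r_k$ if there are fewer than $R$. We measure the thinness of the market by
$$\eta=\max_k\,(p_k-\ell_k).$$

Let $\mathcal T=\{t\in\mathbb N^K:s-\rho\mathbf 1\le t\le s\}$. Every $t\in\mathcal T$ satisfies $t^*\le t\le t^*+R\mathbf 1$. The extra units can go to runners-up or to the seller at a cost of at most $\eta$ each. By (2),
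$$|W(t')-W(t)-p\cdot(t'-t)|\le KR\,\eta\qquad(t,t'\in\mathcal T).\tag{3}$$
Consequently $|\Delta|\le(N_0+1)KR\,\eta$.

### 3.3 Thickness on rare events

An unconditional bound on $\eta$ would not suffice. The attacker pays an extra fee only when two identities win, and this may be extremely unlikely. The next lemma gives a bound relative to that probability.

**Lemma 3.5.** *Let $\delta=2KR/(nf)$, and let $F$ be either $\eta$ or $\min\{\eta,m_{(2)}\}$. For every integer $i\ge0$,*
$$\Pr[F>i\delta]\le2^{-i}\Pr[F>0].$$

*Proof.* Let $\tau\ge0$ and suppose $F(\omega)>\tau+\delta$. Choose $k$ with $p_k-\ell_k=\eta$. Add any single-item bidder $v$ for $k$ with value in $(\ell_k,\ell_k+\delta)\subseteq(r_k,p_k)$.

Since $u_v\ge0$ and $u_v(p)=0$, the price does not change. The new bidder is a runner-up in $\omega+v$, and $\eta$ falls by at most $\delta$.

We claim that $W_{\omega+B'}(s)$ rises by at most $\delta$, for every $B'\subseteq B$. Extend the allocation of Lemma 3.4 by giving $v$ nothing and giving each identity in $B'$ a demanded option. The total is within $C_1+\rho$ of $s$. So $\omega+v+B'$ has an optimal allocation of $s$ with at most $R$ deviations.

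If $v$ loses in this allocation, the claim holds. If $v$ wins, he is one of the deviations. When $\omega$ has $R$ runners-up for $k$, one of them therefore gets nothing, and we hand him the unit of $v$. Otherwise $\ell_k=r_k$, and we return the unit to the seller. Either step loses at most $\delta$, which proves the claim.

Thus each $m_j$ falls by at most $\delta$, and $F(\omega+v)>\tau$. The eligible bidders $v$ have measure at least $f\delta$, and a configuration has at most $KR$ runners-up. The Mecke formula gives
$$nf\delta\,\Pr[F>\tau+\delta]\le KR\,\Pr[F>\tau].$$
Iterating proves the lemma. ∎

Taking $F=\eta$ shows that $n\eta$ has uniformly exponential tails, and so is bounded in $L^2$. Taking $F=\min\{\eta,m_{(2)}\}$ gives $\mathbb EF\le2\delta\Pr[\mathcal M]$, while Lemma 3.2 and (3) give $D\le(N_0+1)KR\,F$. Hence, with $C_0=4(N_0+1)K^2R^2$,
$$\mathbb E\,D^+\le\frac{C_0}{nf}\,\Pr[\mathcal M].\tag{4}$$

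*Proof of Theorem 3.1.* By (1), $\tilde G\le D^+-c\,\mathbf 1_{\mathcal M}$. Its expectation is nonpositive by (4), so Lemma 2.2 applies.

The mechanism maximizes welfare minus $c$ times the number of winners. Its loss is therefore at most $c$ times the number of winners in an efficient allocation. That number has expectation at most $\min\{n,|s|\}$. ∎

## 4 A Characterization for Large Markets

A bid or type is *fixed-size* if all packages on its menu have the same size. As in [5], each bidder then needs some number $g$ of items, but she may now care which items she gets. Different bids may have different sizes.

**Theorem 4.1.** *Assume (A1)–(A3), and suppose that the types and the permitted bids are the fixed-size ones. Fix $\kappa\ge0$ and consider $\mathrm{VCG}_{\kappa/n}$, so that $\kappa=0$ is ordinary VCG.*

**(a)** *Suppose that $\Gamma(x_1,\dots,x_h)+\kappa(h-1)>0$ for every split of every package on a menu of positive probability. Then there is $n_0$ such that truthful bidding is a BNE for all $n\ge n_0$.*

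**(b)** *Suppose that $\Gamma(x_1,\dots,x_h)+\kappa(h-1)=-\gamma<0$ for some split of a traded package. Then for all large $n$, truthful bidding is not a BNE. A fixed set of types of positive probability gains $(\gamma+o(1))/n$ by bidding separately for $x_1,\dots,x_h$.*

We use two more lemmas. The first computes the expected effect of a split. Let $d_v$ be the option that adversary $v$ demands at $p^*$, and let
$$z=n^{-1/2}\Big(\sum_{v\in\omega}d_v-s\Big).$$

**Lemma 4.2.** *As $n\to\infty$, the vector $z$ converges in law to a nondegenerate Gaussian vector $Z$. Moreover:*

1. *For each $\varepsilon>0$, $\Pr[\|p-p^*\|>\varepsilon]$ is exponentially small in $n$. Also $\sqrt n(p-p^*)-Hz\to0$ in probability.*
2. *For every split and every polyhedron $Q\subseteq\mathbb R^K$,*
$$n\,\mathbb E\big[\Delta(x_1,\dots,x_h)\mathbf 1_{z\in Q}\big]\longrightarrow-\Gamma(x_1,\dots,x_h)\Pr[Z\in Q].$$

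The second lemma handles attacks that rarely produce a split. If the attacker has size $g$, call an identity a *piece* if its size is less than $g$. Let $\mathcal I_j$ be the event that $b_j(x)\ge p(\omega)\cdot x$ for some package $x$ on the menu of identity $j$.

**Lemma 4.3.** *There are constants $C$ and $n_1$, independent of the attacker and the attack, with the following property. Let $n\ge n_1$, and let $j$ be a piece in a generic attack with at most $N_0$ identities. If $\Pr[\mathcal I_j]\le\frac12$, then*
$$\Pr[j\text{ wins}]\le C\sqrt n\,\big(\Pr[\mathrm{waste}]+e^{-2n}\big).$$

These lemmas are proved in Appendices C and D. Below, $C$ denotes constants that do not depend on $n$, the attacker or the attack.

*Proof of Theorem 4.1(a).* Suppose the statement fails. By Lemma 2.2, along a sequence $n\to\infty$ there are types and generic attacks, with at most $N_0$ identities, such that $\mathbb E\tilde G>0$.

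**Step 1: waste is much rarer than a split.** By (1), $\tilde G\le D^+-\underline r\mathbf 1_{\rm waste}$. So (4) gives $\Pr[\mathcal M]>0$ and $\Pr[\mathrm{waste}]\le C\Pr[\mathcal M]/n$.

Since $\mathcal M$ can occur, two identities each bid strictly above the reserve value of some package. For large $n$ the supply can serve all identities, so $\mathcal M$ occurs when $\omega$ is empty. Thus $\Pr[\mathcal M]\ge e^{-n}$. As $\mathcal M\subseteq\mathrm{split}\cup\mathrm{waste}$, for large $n$ we obtain
$$\Pr[\mathrm{waste}]\le\frac Cn\Pr[\mathrm{split}],\qquad\Pr[\mathrm{split}]\ge\tfrac12e^{-n}.\tag{5}$$

**Step 2: the outcome is asymptotically determined by $z$.** Pass to a subsequence on which the number of identities and all menus are constant, and $\Pr[\mathrm{split}]\to\alpha$. We may also assume that for each identity $j$ and each pair of its options $x\ne x'$,
$$\sqrt n\,\big[b_j(x)-b_j(x')-p^*\cdot(x-x')\big]\longrightarrow a_{j,x,x'}\in[-\infty,\infty].$$

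The finite limits define finitely many hyperplanes $\{\zeta:(x-x')^\top H\zeta=a_{j,x,x'}\}$, which are null for $Z$. On each open cell $Q$ of this arrangement, the signs of $a_{j,x,x'}-(x-x')^\top H\zeta$ strictly rank the options of each identity. Let $\chi_Q$ be the list of top-ranked options.

By Lemma 4.2(1), with probability tending to one, the identities demand $\chi_Q$ at $p$, where $Q$ is the cell containing $z$. Their margins over other options are of order at least $n^{-1/2}$ in probability. By (3), the auction gives each identity an option whose surplus at $p$ is within $KR\eta$ of its best. Since $\sqrt n\,\eta\to0$ in probability, the identities also receive $\chi_Q$ with probability tending to one.

**Step 3: the case $\alpha>0$.** On a split, $\tilde G\le\Delta-c(w-1)$, because the right side is at least $-2L$. On waste, $\tilde G\le C\eta$. Elsewhere $w\le1$ and $\tilde G\le0$.

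Since $n\eta$ is bounded in $L^2$, events of vanishing probability contribute $o(1/n)$ to the expectations of these bounds. By (5), Step 2 and Lemma 4.2(2),
$$\limsup n\,\mathbb E\tilde G\le-\sum_Q\big[\Gamma(\chi_Q)+\kappa(h_Q-1)\big]\Pr[Z\in Q].$$
The sum is over the cells for which the $h_Q$ nonzero entries of $\chi_Q$ split a package on the attacker's menu. These cells have total probability $\alpha>0$, and every bracket is positive. This contradicts $\mathbb E\tilde G>0$.

**Step 4: the case $\alpha=0$.** Whenever a piece $j$ wins, the outcome is a split or waste. So $\Pr[j\text{ wins}]\to0$, and Step 2 gives $\Pr[\mathcal I_j]\to0$. Every split has a winning piece. Summing Lemma 4.3 over the pieces and using (5),
$$\Pr[\mathrm{split}]\le\frac C{\sqrt n}\Pr[\mathrm{split}]+C\sqrt n\,e^{-2n}.$$
For large $n$ this contradicts $\Pr[\mathrm{split}]\ge\frac12e^{-n}$. ∎

*Proof of Theorem 4.1(b).* Let $x=\sum_jx_j$. For small $\varepsilon>0$, a set of types of positive probability prefers $x$ at $p^*$ to every other option by at least $\varepsilon$. Let such a type submit, for each $j$, a single-minded bid of $p^*\cdot x_j+\varepsilon$ for $x_j$.

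By Lemmas 3.5 and 4.2(1), outside an exponentially unlikely event both $\eta$ and $\|p-p^*\|$ are below any prescribed constant. Then (3) shows that the truthful bid wins $x$. It also shows that each identity wins, even when another identity is removed. Hence
$$\mathrm{pay}_j=W(s-x+x_j)-W(s-x),\qquad G=\Delta(x_1,\dots,x_h)-\kappa(h-1)/n.$$
On the exceptional event, $G$ and $\Delta$ are bounded. Lemma 4.2(2) with $Q=\mathbb R^K$ gives $n\,\mathbb EG\to\gamma$. ∎

## 5 Granularity Thresholds for Heterogeneous Goods

In this section we assume the hypotheses of Theorem 4.1 and consider ordinary VCG.

**Corollary 5.1.** *If all entries of $H$ are positive, truthful bidding is a BNE for all large $n$. This holds in particular if $\partial\bar d_k/\partial p_l>0$ at $p^*$ for all $k\ne l$. If instead $H_{kl}<0$ and $e_k+e_l$ is traded, truthful bidding is not a BNE for any large $n$.*

*Proof.* Only the second sentence needs an argument. For large $\lambda$, the matrix $N=I-J/\lambda$ has positive entries and spectral radius below one. So $H=\lambda^{-1}\sum_{i\ge0}N^i$ has positive entries. ∎

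Without substitution, even a small share of package bidders breaks the equilibrium.

**Corollary 5.2.** *Suppose every menu consists of one package $x\in\{0,1\}^K$, whose value density is continuous at $p^*\cdot x$. Let $f_x$ be the probability of this menu times the density at that point. If $f_x>0$ for some $x$ with $|x|\ge2$, then truthful bidding is not a BNE for any large $n$.*

*Proof.* Here $J=\sum_xf_x\,xx^\top$. Let $\Gamma_x$ be the index of the split of $x$ into single items, with $\Gamma_x=0$ if $|x|=1$. Then
$$2\sum_xf_x\Gamma_x=\sum_xf_x\Big(x^\top Hx-\sum_kx_kH_{kk}\Big)=K-\sum_kJ_{kk}H_{kk}.$$
By Cauchy–Schwarz, $J_{kk}H_{kk}\ge1$, with equality only if $e_k$ is an eigenvector of $J$. Since $J$ is not diagonal, the right side is negative. So some $x$ has $f_x>0$ and $\Gamma_x<0$. This package is traded, and Theorem 4.1(b) applies. ∎

When the small bidders do substitute, we can compute the threshold exactly.

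**Example 5.3.** There are two goods $a,b$. With probability $q\in(0,1)$, a bidder wants either one, with independent uniform values in $[0,1]$. Otherwise she wants the pair, with a uniform value in $[0,1]$. Assumption (A2) holds with $f=q\underline r$.

Suppose the supply is such that both goods have the same clearing price $p_0\in(\max_kr_k,\frac12)$. Near that price,
$$\bar d_a(p)=q\int_{p_a}^1\min\{1,\;p_b+v-p_a\}\,dv+(1-q)(1-p_a-p_b).$$
So at $p^*$ we have $\partial\bar d_a/\partial p_b=q(1-p_0)-(1-q)$. The only split has index $H_{ab}$, which has the sign of this derivative. For large $n$, truthful bidding is therefore a BNE if
$$q>\frac1{2-p_0},$$
and it is not a BNE under the reverse strict inequality.

The threshold lies between $\frac12$ and $\frac23$. In particular, VCG has an exactly truthful and efficient equilibrium here even when a third of the bidders view the goods as perfect complements. Below the threshold, a fee $\kappa/n$ works if $\kappa>|H_{ab}|$ and fails if $\kappa<|H_{ab}|$. This shows that the order of the fee in Theorem 3.1 is optimal.

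## 6 Discussion

For the markets of Theorem 4.1, resilience to all false-name attacks reduces to finitely many inequalities. They involve only the packages that bidders want and the price sensitivity of demand at a single point. When the inequalities fail, the same quantities determine the fee needed to restore truthfulness, to first order.

### 6.1 What the results leave open

Theorem 4.1 does not decide the case where the least value of $\Gamma+\kappa(h-1)$ is zero, or where negative values occur only for untraded packages. Its proof gives no explicit $n_0$. The constant $C_0$ is not optimized and grows with $K$, $L$ and $1/\underline r$. As in [5], we study the truthful equilibrium and make no claim about other equilibria.

### 6.2 The role of the assumptions

**Reserves.** Positive reserves bound the number of useful identities and make every unwanted item costly. Welfare is measured with the reserves as the seller's values.

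**Population.** The Poisson population and (A2) let us compare a market with the same market plus one bidder. Our model does not contain that of [5], which has a known number of bidders, no reserves, and per-item values. We do not settle the conjectures stated there.

**Fixed-size bids.** This restriction is used only for Lemma 4.3 and its application in Step 4. Theorem 3.1 and the proof of Theorem 4.1(b) do not need it. Finding the border for arbitrary valuations without a fee remains open.

## Appendix A: Reduction to Small Generic Attacks

We prove Lemma 2.2.

**Uniqueness.** Take two allocations that treat some adversary differently. By (A1), their welfares are equal with probability zero. Two allocations of the same supply that differ only on the identities have different welfares if the attack is generic. There are countably many supplies, so uniqueness holds for all of them at once.

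**Genericity.** Number the identities in their tie-breaking order. Give the options integer ranks that increase with tie-breaking priority, with option $0$ having rank $0$. Add $\varepsilon^j\,\mathrm{rank}(x)$ to $b_j(x)$. For all small $\varepsilon>0$ the new attack is generic, and it has the same menus.

For almost every $\omega$, it produces the original allocation once $\varepsilon$ is small enough, and its payments converge to the original ones. By dominated convergence, it suffices to treat generic attacks.

**Number of identities.** Let $N_1=\lceil(2L+1)/\underline r\rceil$. For each package, keep the $N_1$ identities that bid most for it (all of them, if fewer list it). This gives a generic attack $B'\subseteq B$ with at most $N_0$ identities.

If at least $N_1$ identities of $B$ win, each pays at least $\underline r$. The gain is then at most $1-N_1\underline r\le-2L$.

Otherwise all winners belong to $B'$. Indeed, a winner outside $B'$ could hand its package to a losing identity in $B'$ that bids at least as much, contradicting uniqueness. So $B'$ produces the same allocation, and deleting losing bids cannot raise payments.

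In both cases $G(B)\le\max\{G(B'),-2L\}$. ∎

## Appendix B: Proofs of Lemmas 3.3 and 3.4

We use Dickson's lemma: every infinite sequence $(\nu_i)$ in $\mathbb N^d$ has $i<i'$ with $\nu_i\le\nu_{i'}$. Deviation vectors lie in the finite set $\mathcal V=\{-L,\dots,L\}^K\setminus\{0\}$. A set of deviations therefore has a *count vector* in $\mathbb N^{\mathcal V}$.

*Proof of Lemma 3.3.* Take an optimal allocation with the fewest deviations. No nonempty subset of their vectors sums to zero, since undoing it would preserve the total and would not raise the cost.

Only finitely many count vectors have this property and a given sum. Otherwise Dickson's lemma gives two distinct comparable ones, and their difference is a nonempty zero-sum subset. There are finitely many possible sums $t-t^\circ$, and the lemma follows. ∎

*Proof of Lemma 3.4.* The subdifferential of $u_v$ at $p$ is the negative of the convex hull of the options $v$ demands. At the minimizer, there are thus a point $\tilde d$ in the sum of these hulls over $\omega$, and a point $d'$ in the hull of $v'$, such that
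$$g_k=s_k-\rho'+p_k-\tilde d_k-\theta d'_k$$
satisfies $g_k\ge0$ if $p_k<\bar v$, and $g_k\le0$ if $p_k>r_k$.

By the Shapley–Folkman lemma [17], $\tilde d$ is a sum of points of the individual hulls in which all but at most $K$ terms are demanded options. Rounding these terms gives demanded options whose total $d$ satisfies $\|d-\tilde d\|\le KL$. If $p_k<\bar v$, it follows that $d_k\le s_k-\rho'+1+KL=s_k-\rho$. There are three cases.

- If $r_k<p_k<\bar v$, then $g_k=0$, so also $d_k\ge s_k-C_1$. Take $t_k^*=d_k$.
- If $p_k=r_k$, let the seller keep $s_k-\rho-d_k$ units. Then $t^*_k=s_k-\rho$.
- If $p_k=\bar v$, nobody demands good $k$, and $g_k\le0$ gives $s_k\le\rho'$. Take $t_k^*=0$. ∎

## Appendix C: Proof of Lemma 4.2

By (A1), moving the prices or the fee by $\varepsilon$ changes the demand of a random type with probability $O(\varepsilon)$. So the mean demand under $\mu_c$ is $\bar d+O(1/n)$, uniformly in the price, and $\mathbb Ez\to0$. The central limit theorem for Poisson sums gives $z\Rightarrow Z$. The limit is nondegenerate by (A2).

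**Step 1: tails of the price.** Let $x_v$ and $y$ be the options and the seller's holding in Lemma 3.4. Monotonicity of demand gives $(p-p^*)\cdot(d_v-x_v)\ge0$ for every $v$. Also $(p-p^*)\cdot y\le0$.

Choose $k$ with $|p_k-p_k^*|=\|p-p^*\|$. Let $N'$ count the single-item bidders for $k$ with value strictly between $p_k$ and $p_k^*$. For each of them, $(p-p^*)\cdot(d_v-x_v)=\|p-p^*\|$. Summing over $v$,
$$N'\|p-p^*\|\le(p-p^*)\cdot\Big(\sum_vd_v-t^*\Big),\qquad\text{so}\qquad N'\le K(\sqrt n\|z\|+C_1).$$

Thus $\|p-p^*\|>\varepsilon$ forces one of the $2K$ intervals $(p_k^*-\varepsilon,p_k^*)$, $(p_k^*,p_k^*+\varepsilon)$ to contain at most $K(\sqrt n\|z\|+C_1)$ single-item bidders for its good. For small $\varepsilon$, each of these counts is Poisson with mean at least $nf\varepsilon$. Chernoff bounds on the counts and on $z$ give the first assertion of part 1.

Taking $\varepsilon=a'/\sqrt n$ shows that for each $a$ there is $a'$ with
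$$\Pr\big[\|z\|\le a,\ \sqrt n\|p-p^*\|>a'\big]\le e^{-\Omega(\sqrt n)}.\tag{6}$$

**Step 2: linearization.** For fixed $y\in\mathbb R^K$, put
$$S_v(y)=u_v(p^*+y/\sqrt n)-u_v(p^*)+y\cdot d_v/\sqrt n .$$
This is $O(n^{-1/2})$, and it is nonzero with probability $O(n^{-1/2})$. So $\sum_{v\in\omega}S_v(y)$ has variance $O(n^{-1/2})$. Its mean is
$$-\sqrt n\int_0^1y\cdot\big[\bar d(p^*+\theta y/\sqrt n)-\bar d(p^*)\big]\,d\theta+o(1)\longrightarrow\tfrac12y^\top Jy .$$

Random convex functions that converge pointwise in probability to a deterministic function do so uniformly on compact sets [15, Convexity Lemma]. Hence
$$\Lambda_\omega(p^*+y/\sqrt n)-\Lambda_\omega(p^*)=-y\cdot z+\tfrac12y^\top Jy+o_P(1)$$
uniformly on compact sets. Both $z$ and the minimizer $\sqrt n(p-p^*)$ are tight, the latter by (6). The quadratic is strongly convex with minimizer $Hz$. This completes part 1.

**Step 3: second differences.** Fix goods $k,l$, possibly equal. Let $t$ be at a fixed offset from $s$, with $t$ and $t+e_k+e_l$ in $\mathcal T$. Put
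$$\Theta=W(t+e_k+e_l)-W(t+e_k)-W(t+e_l)+W(t),$$
$$Y=\sqrt n\,\big[W(t+e_k+e_l)-W(t+e_k)-p_l^*\big]-(Hz)_l .$$
By (3), $n\Theta$ is bounded in $L^2$, and $Y=\sqrt n(p_l-p^*_l)-(Hz)_l+O(\sqrt n\,\eta)$. Part 1 and (6) then give
$$Y\,\mathbf 1_{\|z\|\le a}\to0\quad\text{in }L^2,\text{ for every }a.\tag{7}$$

Fix a small $\varepsilon>0$. Let $I$ be the set of single-item bidders for $k$ with value above $p_k^*+2\varepsilon$. Its measure $\lambda=\mu_c(I)$ is bounded away from zero. If $N_I$ counts the adversaries in $I$, then $\xi=(N_I-n\lambda)/(\lambda\sqrt n)$ is bounded in $L^2$. For bounded $\psi$, the Mecke formula reads
$$\mathbb E[\xi\,\psi(\omega)]=\sqrt n\;\mathbb E[\psi(\omega+v)-\psi(\omega)],\tag{8}$$
where $v$ is drawn independently from $\mu_c$ conditioned on $I$.

Adding $v$ changes $z$ to $z^+=z+e_k/\sqrt n$. Outside an exponentially unlikely event, $\|p-p^*\|\le\varepsilon$ and $KR\eta\le\varepsilon$. Then (3) shows that $v$ wins at both supplies $t'=t+e_k$ and $t'=t+e_k+e_l$, so that $W_{\omega+v}(t')=W(t'-e_k)+v(e_k)$. Therefore
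$$Y(\omega+v)=Y(\omega)-\frac{n\Theta+H_{kl}}{\sqrt n}.$$

Let $\varphi$ be smooth with compact support. Apply (8) to $\psi=Y\varphi(z)$, which is $O(\sqrt n)$. This gives
$$\mathbb E\big[(n\Theta+H_{kl})\varphi(z^+)\big]=\mathbb E\big[Y\sqrt n\,(\varphi(z^+)-\varphi(z))\big]-\mathbb E[\xi Y\varphi(z)]+o(1).$$
Both expectations on the right tend to zero by (7). Since $\varphi$ is Lipschitz, we conclude that $\mathbb E[(n\Theta+H_{kl})\varphi(z)]\to0$.

The boundary of a polyhedron $Q$ is null for $Z$. So $\mathbb E(\mathbf 1_Q-\varphi)^2(z)\to\mathbb E(\mathbf 1_Q-\varphi)^2(Z)$, and the limit can be made arbitrarily small by the choice of $\varphi$. Cauchy–Schwarz now yields
$$n\,\mathbb E[\Theta\,\mathbf 1_{z\in Q}]\to-H_{kl}\Pr[Z\in Q].\tag{9}$$

**Step 4: summation.** Starting from $s-X$, add the units of $x_1,\dots,x_h$ in order. For each unit of $x_j$, the expression $\Delta$ compares its marginal value with and without the units of $x_1,\dots,x_{j-1}$. Telescoping over those units writes $\Delta$ as a sum of second differences $\Theta$, one for each pair of units in different pieces. Summing (9) proves part 2. ∎

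## Appendix D: Proof of Lemma 4.3

Let $\pi(t)$ be the probability that the optimal allocation of $t$ to $\omega+B$ is wasteful. We first show that $\pi$ changes by a bounded factor when the supply changes slightly. We then find waste at a nearby supply in two situations.

**Claim D.1.** *For every $a$ there is $C$ such that, for large $n$, $\|t-s\|\le a$ implies $\pi(t)\le C(\pi(s)+e^{-2n})$.*

*Proof.* Let $\lambda=\min_k\sigma_k/(2L)$. At supplies within bounded distance of $s$, a good that is sold out is held by more than $\lambda n$ adversaries.

Call $\omega$ *exceptional* if more than $\lambda n$ adversaries have some value above $\bar v-\varepsilon$. Their number is Poisson with mean $O(\varepsilon n)$. So we can fix $\varepsilon>0$ such that, for large $n$, $\omega$ is exceptional with probability at most $e^{-2n}$ and $\bar v-\varepsilon>\max_kr_k$.

*Adding a unit.* If $\omega$ is not exceptional, then
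$$W_{\omega+B}(t+e_k)-W_{\omega+B}(t)\le\bar v-\varepsilon .$$
Indeed, at supply $t+e_k$ either a unit of $k$ is unsold, or one is held by an adversary of value at most $\bar v-\varepsilon$ whose package can be taken away.

Now add a single-item bidder for $k$ with value above $\bar v-\varepsilon$. At supply $t+e_k$ he wins, and everyone else gets what they got at supply $t$. The resulting configuration has at most $\lambda n+1$ such bidders. The Mecke formula gives
$$nf\varepsilon\,\big(\pi(t)-e^{-2n}\big)\le(\lambda n+1)\,\pi(t+e_k).\tag{10}$$

*Removing a unit.* Suppose the optimum at $t$ is wasteful. If a unit of $k$ is unsold, the optimum at $t-e_k$ is wasteful too. Otherwise, delete any of the more than $\lambda n$ adversaries who hold $k$, together with his package $x$. What remains is optimal at $t-x$, and is wasteful. By the Mecke formula,
$$\pi(t)\le\pi(t-e_k)+\lambda^{-1}\sum_{x\in\mathcal P:\,x_k\ge1}\pi(t-x).$$
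Since $t-x\le t-e_k$, repeated use of (10) gives $\pi(t)\le C(\pi(t-e_k)+e^{-2n})$.

A bounded number of these two steps leads from $t$ to $s$. ∎

The next two claims use the following observation. A non-wasteful total $X$ has size $0$ or $g$, while a package $x$ of a piece has $0<|x|<g$. Hence
$$\text{at least one of the totals }X\text{ and }X+x\text{ is wasteful.}\tag{11}$$

**Claim D.2.** *Almost surely, if the piece $j$ wins and $\mathcal I_j$ fails, then the optimum is wasteful at some supply $t$ with $\|t-s\|\le C$.*

*Proof.* Let $\beta=\omega+B-b_j$. The price $p=p(\omega)$ supports an allocation to $\beta$ whose total is within $C_1+\rho$ of $s$. Let $\Psi(t)$ be the least cost of deviations from it that give total $t$. By (2), $W_\beta(t)=\text{const}+p\cdot t-\Psi(t)$.

Set $t_0=s$. As long as $j$ wins some package $x$ at supply $t_i$, set $t_{i+1}=t_i-x$. Winning implies $b_j(x)+W_\beta(t_{i+1})\ge W_\beta(t_i)$. Since $b_j(x)<p\cdot x$, it follows that $\Psi(t_{i+1})<\Psi(t_i)$.

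By Lemma 3.3, some optimal allocation of $t_i$ to $\beta$ has at most $R(C_1+\rho+iL)$ deviations. Let $\nu_i$ be their count vector. We cannot have $\nu_i\le\nu_{i'}$ with $i<i'$. Otherwise, discarding the extra deviations at $t_{i'}$ would give an allocation of $t_i$ with cost at most $\Psi(t_{i'})<\Psi(t_i)$.

The sequences of count vectors that obey these two restrictions form a finitely branching tree. By Dickson's lemma it has no infinite branch, so by König's lemma it is finite. Its depth depends only on $K,L,N_0$.

So after boundedly many steps, $j$ wins some $x$ at a supply $t$ and wins nothing at $t-x$. At both supplies, the other bids receive the unique optimal allocation of $t-x$ to $\beta$. The attacker's two totals thus differ by $x$, and (11) applies. ∎

For an event $\mathcal E$, let $\partial\mathcal E$ be the set of $\omega$ such that $\mathbf 1_{\mathcal E}(\omega+v)\ne\mathbf 1_{\mathcal E}(\omega)$ for a set of $v$ of positive $\mu_c$-measure.

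**Claim D.3.** *Almost surely, if $\omega\in\partial\mathcal I_j$ for a piece $j$, then the optimum is wasteful at some supply $t$ with $\|t-s\|\le C$.*

*Proof.* Choose $v$, with values below $\bar v$, whose addition changes whether $\mathcal I_j$ holds. By strong convexity, the minimizer $p^\theta$ of $\Lambda_\omega+\theta u_v$ moves continuously from $p(\omega)$ to $p(\omega+v)$. So for some $\theta$, identity $j$ demands both $0$ and a package $x$ at $p^\theta$.

Take the allocation to $\omega$ that $p^\theta$ supports by Lemma 3.4. Give the other identities demanded options, with total $X$, and give $j$ either $0$ or $x$. Both allocations are supported. They are therefore the unique optima at $t^*+X$ and at $t^*+X+x$, and (11) applies. ∎

The last claim is an isoperimetric inequality of a known kind; see [13] for related inequalities on Poisson space. We include its short proof.

**Claim D.4.** *Every event $\mathcal E$ satisfies $\Pr[\mathcal E](1-\Pr[\mathcal E])\le\sqrt n\,\Pr[\partial\mathcal E]$.*

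*Proof.* Let $\psi=\mathbf 1_{\mathcal E}$ and $\nabla_v\psi(\omega)=\psi(\omega+v)-\psi(\omega)$. For $\theta\in[0,1)$, let $\omega_0,\omega_1,\omega_2$ be independent Poisson processes with intensities $\theta n\mu_c$, $(1-\theta)n\mu_c$ and $(1-\theta)n\mu_c$. The covariance identity [9, Theorem 20.2] states that
$$\operatorname{Var}\psi=\int_0^1\mathbb E\int\nabla_v\psi(\omega_0+\omega_1)\,\nabla_v\psi(\omega_0+\omega_2)\;n\mu_c(dv)\,d\theta .$$

Condition on $\omega_0$ and $\omega_1$, and put $a(v)=\nabla_v\psi(\omega_0+\omega_1)$. By the Mecke formula for $\omega_2$ and Cauchy–Schwarz, the conditional expectation of the inner integral is
$$\frac1{1-\theta}\operatorname{Cov}\Big(\psi(\omega_0+\omega_2),\sum_{v\in\omega_2}a(v)\Big)\le\frac{\big(n\int a^2\,d\mu_c\big)^{1/2}}{2\sqrt{1-\theta}}\le\frac{\sqrt n\;\mathbf 1_{\partial\mathcal E}(\omega_0+\omega_1)}{2\sqrt{1-\theta}} .$$
The process $\omega_0+\omega_1$ has the law of $\omega$. Taking expectations and integrating over $\theta$ proves the claim. ∎

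*Proof of Lemma 4.3.* Since $\Pr[\mathcal I_j]\le\frac12$, Claim D.4 gives $\Pr[\mathcal I_j]\le2\sqrt n\Pr[\partial\mathcal I_j]$. By Claims D.2 and D.3,
$$\Pr[j\text{ wins}]\le\Pr[\mathcal I_j]+\Pr[j\text{ wins and }\mathcal I_j\text{ fails}]\le(2\sqrt n+1)\sum_{\|t-s\|\le C}\pi(t).$$
Claim D.1 completes the proof. ∎
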